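# A Short Inductive Proof of the Generalization Bound for Max-Margin Markov Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Margin bounds for standard classification control the probability of predicting one label incorrectly. In *structured classification*, many related labels are predicted together, and the quantity of interest is the fraction of them that are wrong. Taskar, Guestrin, Chatalbashev and Koller bounded this fraction for max-margin Markov networks, with logarithmic dependence on the number of cliques and the number of assignments to a clique. Existing proofs of such bounds use either *covering numbers* or the *PAC-Bayes theorem*. We give a direct proof by induction on the number of examples. It takes about a page, and its only probabilistic inequalities are Markov's inequality and a union bound over one integer. The result holds for all weight vectors and margins simultaneously, has explicit constants, and is stronger than the original, since it does not depend on the number of cliques.

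**Keywords:** Markov networks, structured classification, margin bounds, Hamming loss, uniform convergence

## 1. Introduction

A linear classifier that separates its training data with a large margin generalizes well, whatever the dimension of its feature space. Tasks such as reading a handwritten word or segmenting an image call for a corresponding guarantee when the output is a vector of labels. The number of candidate outputs is then exponential, and a useful bound must exploit the decomposition of the score over the cliques of a graph.

Taskar et al. (2003; n.d., Theorem 9.1) gave such a bound for *maximum margin Markov (M³) networks*. Their proof builds a cover of a vector-valued function class and relies on two theorems of Zhang (2002). The simplest later approach we know perturbs the weights with Gaussian noise and applies the PAC-Bayes theorem (Bartlett et al., 2004; McAllester, 2007). Both approaches replace the supremum over weight vectors by something easier to handle: a maximum over a finite set in the first case, and an average over a distribution in the second.

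We bound the supremum directly. We penalize each weight vector by its distance from a *center*, and we prove the same bound *for every center*. This stronger statement can be proved one example at a time, because the cost of an example can be charged to a small move of the center.

Sec. 2 fixes the notation, and Sec. 3 states the bound and derives the original theorem from it. We compare the argument with earlier ones in Sec. 4 and close with a discussion in Sec. 5. Appendix A contains the complete proof.

## 2. Structured classification

Each input $\mathbf x$ determines a Markov network on $L=L(\mathbf x)\ge1$ discrete label variables. The basis functions decompose over its cliques, and a weight vector $\mathbf w\in\mathbb R^n$ predicts a joint assignment of highest score, with ties broken by a fixed rule:

$$\mathbf f(\mathbf x,\mathbf y)=\sum_c\mathbf f_c(\mathbf x,\mathbf y_c),\qquad h_{\mathbf w}(\mathbf x)=\arg\max_{\mathbf y}\ \mathbf w^\top\mathbf f(\mathbf x,\mathbf y).$$

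We use the parameters of Taskar et al. (n.d.). Each variable lies in at most $q$ cliques, each clique has at most $V_c$ assignments, and $\|\mathbf f_c(\mathbf x,\mathbf y_c)\|\le R_c$ in the 2-norm, where $R_c>0$. In particular, a network has at most $qL$ cliques. The original bound also involves a uniform upper bound $N_c$ on the number of cliques.

For an example $\mathbf z=(\mathbf x,\mathbf y)$, let $\Delta\mathbf f(\mathbf y')=\mathbf f(\mathbf x,\mathbf y)-\mathbf f(\mathbf x,\mathbf y')$, and let $\ell^H$ be the Hamming distance. The *per-label loss* and, for $\gamma\ge0$, the *$\gamma$-margin per-label loss* are

$$\mathcal L(\mathbf w,\mathbf z)=\frac{\ell^H(\mathbf y,h_{\mathbf w}(\mathbf x))}{L},\qquad 
\mathcal L^\gamma(\mathbf w,\mathbf z)=\max_{\mathbf y':\ \mathbf w^\top\Delta\mathbf f(\mathbf y')\le\gamma\,\ell^H(\mathbf y,\mathbf y')}\frac{\ell^H(\mathbf y,\mathbf y')}{L}.$$

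Both $\mathbf y$ and $h_{\mathbf w}(\mathbf x)$ are feasible in this maximum, so $0\le\mathcal L\le\mathcal L^0\le\mathcal L^\gamma\le1$.

The sample $S=(\mathbf z^{(1)},\dots,\mathbf z^{(m)})$ consists of independent draws from a distribution $D$. We write $\mathbf E_D$ for the expectation over one fresh example and $\mathbf E_S$ for the sample average.

## 3. Generalization bound

**Theorem 3.1** *Let $m\ge1$ and $0<\delta<1$. With probability at least $1-\delta$, for all $\mathbf w$ and all $\gamma>0$ simultaneously,*

$$\mathbf E_D[\mathcal L^0(\mathbf w,\mathbf z)]\ \le\ \mathbf E_S[\mathcal L^\gamma(\mathbf w,\mathbf z)]+3\sqrt{\frac1m\left\lceil\frac{64R_c^2\|\mathbf w\|^2q^2}{\gamma^2}\ln(4mV_c)+\ln\frac1\delta\right\rceil}.\tag{1}$$

**Proof:** See Appendix A. ∎

The original theorem follows by enlarging the right-hand side.

**Corollary 3.2 (Theorem 9.1 of Taskar et al., n.d.)** *For each $0<\delta<1$ there is a constant $K$ such that, for $m>1$, with probability at least $1-\delta$, for all $\mathbf w$ and all $\gamma>0$,*

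$$\mathbf E_D[\mathcal L(\mathbf w,\mathbf z)]\le\mathbf E_S[\mathcal L^\gamma(\mathbf w,\mathbf z)]+\sqrt{\frac Km\left[\frac{R_c^2\|\mathbf w\|^2q^2}{\gamma^2}[\ln m+\ln N_c+\ln V_c]+\ln\frac1\delta\right]}.$$

**Proof:** Let $s$ be the quantity inside the ceiling in Eq. (1). We have $\mathcal L\le\mathcal L^0$ and $\ln(4mV_c)\le3\ln(mV_c)$, and also $\lceil s\rceil\le s+1\le(1+1/\ln\frac1\delta)\,s$. So $K=1728\,(1+1/\ln\frac1\delta)$ suffices. ∎

The original statement lets $K$ depend on $\delta$. If every variable has at least two values, then $K=3456$ works for all $\delta$. Indeed, for $s\ge1$ we have $\lceil s\rceil\le2s$. For $s<1$ we have $2qR_c\|\mathbf w\|\le\gamma$, so every $\mathbf y'$ is feasible, $\mathcal L^\gamma=1$, and the bound is trivial.

The idea of the proof is as follows. Fix a center $\mathbf u$ and consider one example. If $\mathbf w$ and $\mathbf u$ give its cliques similar scores, we can replace the loss of $\mathbf w$ by a loss of $\mathbf u$. The deviation of that loss from its mean does not involve $\mathbf w$, so it comes out of the supremum and averages to zero. If the scores differ, then some clique feature difference $\mathbf a$ points from $\mathbf u$ toward $\mathbf w$. Moving the center to $\mathbf u+\mathbf a$ then lowers the penalty on $\mathbf w$ by enough to pay for the example. A single inequality, Eq. (2), covers both cases.

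## 4. Related Work

We first describe the existing proofs and then the sources of the ideas we use.

### 4.1 Covering numbers and Rademacher complexity

Building on Collins (2001), Taskar et al. (2003; n.d.) define a function class with one coordinate per Hamming distance, together with a weighted metric. They reduce its covering number to that of a linear class and apply Zhang's (2002) covering bound. They then adapt Zhang's symmetrization theorem and take a union bound over scales. We keep their observation that changing $d$ labels affects at most $qd$ cliques, and need none of the other steps.

Mustafa et al. (2021) treat more general losses by combining Zhang's covering bound with Rademacher complexity, at the price of a further logarithmic factor. Cortes et al. (2016) use a vector contraction lemma. Their explicit 2-norm bound for pairwise networks has no logarithm of $m$ or $N_c$, but it grows as $\sqrt{V_c}$ and so does not imply Corollary 3.2.

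### 4.2 PAC-Bayes bounds

The Gaussian perturbation argument of Langford and Shawe-Taylor (2002) was carried over to structured outputs by Bartlett et al. (2004) and McAllester (2007). See also Honorio and Jaakkola (2016) and London et al. (2016). Written out in full, this route to Corollary 3.2 has five ingredients:

1. an exponential moment bound for a fixed predictor;
2. the change-of-measure inequality, which with Markov's and Jensen's inequalities gives the PAC-Bayes theorem;
3. a Gaussian prior and posterior, and their relative entropy;
4. a Gaussian tail estimate, with a union bound over clique assignments;
5. a comparison of the losses of nearby weight vectors, on both the training side and the test side.

Our proof retains the fifth ingredient, as Lemma A.2. It replaces the first four by Eq. (2) and a one-step recursion, followed by Markov's inequality and the choice of one parameter. No randomized predictor is introduced, so none has to be derandomized. The union bound in the fourth ingredient, which is the source of $\ln N_c$, also disappears. We do not claim better numerical constants than PAC-Bayes methods give.

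### 4.3 Mistake bounds and betting

The expansion of $\|\mathbf v-\mathbf a\|^2$ behind Eq. (2) is the usual progress calculation for the perceptron, whose analysis goes back to Novikoff (1962). Zhang (2002) builds his covers from such mistake bounds. Ben-David et al. (2009) and Alon et al. (2021) build sequential covers by branching over the updates of an online learner. Our recursion can be read as a weighted form of this branching, in which no learner is run and no branches are counted.

The product $\prod_i(1+\lambda X_i)$ and its conversion into a deviation bound are standard in betting arguments. Jang et al. (2023), for example, combine them with change of measure. Removing one example at a time from under a supremum is familiar from the contraction lemma (Ledoux and Talagrand, 1991). What we have not found in earlier work is the induction over all centers in Lemma A.4, together with the form of the remainder in Lemma A.2 that makes it close.

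## 5. Discussion

The generalization bound for M³ networks follows from one deterministic comparison and one induction. The graph enters only through two counts: $d$ label changes affect at most $qd$ cliques, and there are at most $qL$ cliques in all. The factor $L$ in the second count cancels the normalization of the per-label loss, so Theorem 3.1 applies even when the size of the network is unbounded under $D$. The argument uses only inner products. It therefore holds unchanged in a separable Hilbert space and covers kernelized models.

## Appendix A. Generalization bound: Proof of Theorem 3.1

Eq. (1) is unchanged if we multiply $\mathbf w$ and $\gamma$ by the same positive number. It is also unchanged if we multiply $\mathbf f$ and $R_c$ by a positive number and divide $\mathbf w$ by it. Hence it suffices to prove it for all $\mathbf w$ when

$$R_c=\tfrac12,\qquad\gamma=4q.$$

Put $b=4mV_c$. The quantity inside the ceiling is now $\|\mathbf w\|^2\ln b+\ln\frac1\delta$.

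### A.1 One example

**Definition A.1 (Moves and remainder)** *For $\mathbf z=(\mathbf x,\mathbf y)$, let $A(\mathbf z)$ be the list of vectors $\pm[\mathbf f_c(\mathbf x,\mathbf y_c)-\mathbf f_c(\mathbf x,\mathbf y'_c)]$, with one entry for each sign, clique $c$ and assignment $\mathbf y'_c$. Let*

$$T(\mathbf v,\mathbf z)=\frac1{2m}\cdot\frac1{|A(\mathbf z)|}\sum_{\mathbf a\in A(\mathbf z)}b^{\,\|\mathbf v\|^2-\|\mathbf v-\mathbf a\|^2}.$$

The list has at most $2qLV_c$ entries, each of norm at most 1. It is symmetric, so $T(-\mathbf v,\mathbf z)=T(\mathbf v,\mathbf z)$.

**Lemma A.2 (Comparison of losses)** *For all $\mathbf w,\mathbf u,\mathbf z$ and $\theta\ge0$,*

$$\mathcal L^\theta(\mathbf w,\mathbf z)\le\mathcal L^{\theta+2q}(\mathbf u,\mathbf z)+T(\mathbf w-\mathbf u,\mathbf z).$$

**Proof:** Let $\mathbf v=\mathbf u-\mathbf w$ and $T=T(\mathbf v,\mathbf z)$. For $\|\mathbf a\|\le1$ we have $2\mathbf v^\top\mathbf a-1\le\|\mathbf v\|^2-\|\mathbf v-\mathbf a\|^2$. Since $s\le b^{2s}$ for every real $s$, taking $s=\mathbf v^\top\mathbf a-1$ gives

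$$\mathbf v^\top\mathbf a\le1+b^{\,\|\mathbf v\|^2-\|\mathbf v-\mathbf a\|^2-1}.\tag{2}$$

Let $\mathbf y'$ attain $\mathcal L^\theta(\mathbf w,\mathbf z)=d/L$. If $d/L\le T$ we are done, so assume $LT<d$. The assignments $\mathbf y$ and $\mathbf y'$ differ on at most $qd$ cliques, so $\Delta\mathbf f(\mathbf y')$ is the sum of a sublist of $A(\mathbf z)$ of length at most $qd$. Summing Eq. (2) over this sublist,

$$\mathbf v^\top\Delta\mathbf f(\mathbf y')\le qd+\frac{2m|A(\mathbf z)|}{b}\,T\le qd+qLT\le2qd.$$

Adding $\mathbf w^\top\Delta\mathbf f(\mathbf y')\le\theta d$ gives $\mathbf u^\top\Delta\mathbf f(\mathbf y')\le(\theta+2q)d$. Hence $\mathcal L^{\theta+2q}(\mathbf u,\mathbf z)\ge d/L$. ∎

### A.2 Induction on the sample

**Definition A.3 (Penalized supremum)** *Let $X(\mathbf w,\mathbf z)=\mathbf E_D[\mathcal L^0(\mathbf w,\cdot)]-\mathcal L^{4q}(\mathbf w,\mathbf z)$, which lies in $[-1,1]$. For $\lambda\in[0,1]$, $0\le t\le m$ and a center $\mathbf u$, let*

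$$M^\lambda_t(\mathbf u)=\sup_{\mathbf w}\ b^{-\|\mathbf w-\mathbf u\|^2}\prod_{i=1}^t\left(1+\lambda X(\mathbf w,\mathbf z^{(i)})\right).$$

As usual, the model is assumed measurable and probability spaces are completed, so these bounded suprema are random variables.

**Lemma A.4 (Bound for every center)** *For every $\mathbf u$, we have $\mathbf E[M^\lambda_t(\mathbf u)]\le(1+\lambda/m)^t$.*

**Proof:** Clearly $M^\lambda_0(\mathbf u)=1$. Suppose the claim holds at $t-1$ for every center. Fix $\mathbf u$, write $\mathbf z=\mathbf z^{(t)}$, and let

$$Y=\mathbf E_D[\mathcal L^{2q}(\mathbf u,\cdot)]-\mathcal L^{2q}(\mathbf u,\mathbf z).$$

This variable lies in $[-1,1]$, has mean zero, and does not involve $\mathbf w$. Apply Lemma A.2 with $\theta=0$ inside $\mathbf E_D$. Apply it again at $\mathbf z$, with $\theta=2q$ and with $\mathbf w,\mathbf u$ exchanged. Together these give

$$X(\mathbf w,\mathbf z)\le Y+\mathbf E_D[T(\mathbf w-\mathbf u,\cdot)]+T(\mathbf w-\mathbf u,\mathbf z)=Y+\frac1m\,\mathbf E_{\mathbf a}\!\left[b^{\,\|\mathbf w-\mathbf u\|^2-\|\mathbf w-\mathbf u-\mathbf a\|^2}\right].$$

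Here $\mathbf a$ is a uniformly chosen entry of $A(\mathbf z')$, where $\mathbf z'$ equals $\mathbf z$ with probability $\frac12$ and is otherwise a fresh draw from $D$. The law of $\mathbf a$ depends on neither $\mathbf w$ nor the earlier examples. It follows that

$$b^{-\|\mathbf w-\mathbf u\|^2}\left(1+\lambda X(\mathbf w,\mathbf z)\right)\le(1+\lambda Y)\,b^{-\|\mathbf w-\mathbf u\|^2}+\frac\lambda m\,\mathbf E_{\mathbf a}\!\left[b^{-\|\mathbf w-(\mathbf u+\mathbf a)\|^2}\right].$$

Multiply by the first $t-1$ factors of the product and take the supremum over $\mathbf w$. These factors and $1+\lambda Y$ are non-negative, so

$$M^\lambda_t(\mathbf u)\le(1+\lambda Y)\,M^\lambda_{t-1}(\mathbf u)+\frac\lambda m\,\mathbf E_{\mathbf a}\!\left[M^\lambda_{t-1}(\mathbf u+\mathbf a)\right].\tag{3}$$

Hold $\mathbf z$ fixed and average over the first $t-1$ examples, which are independent of it. By the induction hypothesis at the centers $\mathbf u$ and $\mathbf u+\mathbf a$, the right-hand side averages to at most $(1+\lambda Y+\lambda/m)(1+\lambda/m)^{t-1}$. Averaging over $\mathbf z$ removes $Y$. ∎

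### A.3 Conclusion

**Proof (of Theorem 3.1):** For each integer $1\le k\le m/4$, let $\lambda_k=\sqrt{k/m}\le\frac12$. Lemma A.4 gives $\mathbf E[M^{\lambda_k}_m(\mathbf 0)]\le\sqrt e$. By Markov's inequality, $M^{\lambda_k}_m(\mathbf 0)\le e^k/\delta$ for all these $k$, except with probability at most

$$\delta\sqrt e\,\sum_{k\ge1}e^{-k}=\frac{\sqrt e}{e-1}\,\delta<\delta.$$

Suppose these inequalities hold. Given $\mathbf w$, put $k=\lceil\|\mathbf w\|^2\ln b+\ln\frac1\delta\rceil\ge1$ and $G=\mathbf E_S[X(\mathbf w,\mathbf z)]$. We must show that $G\le3\sqrt{k/m}$. If $k>m/4$, this follows from $G\le1$. Otherwise, since $s-s^2\le\ln(1+s)$ for $|s|\le\frac12$,

$$\sqrt{km}\,G-k\ \le\ \sum_{i=1}^m\ln\left(1+\lambda_kX(\mathbf w,\mathbf z^{(i)})\right)\ \le\ \|\mathbf w\|^2\ln b+\ln\frac{e^k}{\delta}\ \le\ 2k.$$

Hence $G\le3\sqrt{k/m}$, which is Eq. (1). ∎

## References

N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor, and E. Yogev. Adversarial laws of large numbers and optimal regret in online classification. In *Proc. STOC*, 2021. arXiv:2101.09054.

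P. L. Bartlett, M. Collins, D. McAllester, and B. Taskar. Large margin methods for structured classification: Exponentiated gradient algorithms and PAC-Bayesian generalization bounds. Extended version of a paper in *NIPS*, 2004.

S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. In *Proc. COLT*, 2009.

M. Collins. Parameter estimation for statistical parsing models: Theory and practice of distribution-free methods. In *IWPT*, 2001.

C. Cortes, V. Kuznetsov, M. Mohri, and S. Yang. Structured prediction theory based on factor graph complexity. In *NIPS*, 2016. arXiv:1605.06443.

J. Honorio and T. Jaakkola. Structured prediction: From Gaussian perturbations to linear-time principled algorithms. In *Proc. UAI*, 2016. arXiv:1508.00945.

K. Jang, K.-S. Jun, I. Kuzborskij, and F. Orabona. Tighter PAC-Bayes bounds through coin-betting. In *Proc. COLT*, 2023. arXiv:2302.05829.

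J. Langford and J. Shawe-Taylor. PAC-Bayes & margins. In *NIPS*, 2002.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.

B. London, B. Huang, and L. Getoor. Stability and generalization in structured prediction. *Journal of Machine Learning Research*, 17:1–52, 2016.

D. McAllester. Generalization bounds and consistency for structured labeling. In *Predicting Structured Data.* MIT Press, 2007.

W. Mustafa, Y. Lei, A. Ledent, and M. Kloft. Fine-grained generalization analysis of structured output prediction. In *Proc. IJCAI*, 2021. arXiv:2106.00115.

A. B. J. Novikoff. On convergence proofs on perceptrons. In *Proc. Symposium on the Mathematical Theory of Automata*, 1962.

B. Taskar, C. Guestrin, and D. Koller. Max-margin Markov networks. In *NIPS*, 2003.

B. Taskar, C. Guestrin, V. Chatalbashev, and D. Koller. Max-margin Markov networks. Journal-length manuscript, n.d.

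T. Zhang. Covering number bounds of certain regularized linear function classes. *Journal of Machine Learning Research*, 2:527–550, 2002.
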